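# Layered Propagation Indices for Two-State Networked Restless Bandits: Approaching 1 − 1/e with Large Budgets or Factorized Responses under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless bandits in which an activation spreads through a network, with delay, and changes how other arms evolve. We assume a known model with observed two-state arms and positive externalities with diminishing returns. The graph, the memory length and the coupling strength are unrestricted. For a budget of $M$ activations per period, we give a policy that earns a fraction $1-(1+1/M)^{-M}-\varepsilon$ of the gain of the best fully adaptive policy, up to an inverse-polynomial additive error. If the transition probabilities also have a factorized form, a variant earns $1-1/e-\varepsilon$ at every budget. For fixed $\varepsilon$, both policies run in time polynomial in the number of arms and the horizon. No polynomial-time policy guarantees $1-1/e+\varepsilon$, at any fixed budget, unless NP = RP. The best efficient ratio is therefore $1-1/e$ for factorized responses, and within $1/(5M)$ of it for the whole class. The main device is a nested family of simulated copies of the network, which preserves submodularity when decisions react to observed states.

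## 1 Introduction

Restless multi-armed bandits (RMABs) model the repeated allocation of a scarce intervention among evolving units (Whittle, 1988). In many applications the units interact. Anonymous (2026) introduced the Delayed-Diffused Externality RMAB (DDE-RMAB), in which activations feed an exposure field that spreads over a graph. Their Propagation-Adjusted Index (PAI) scores an arm by passing current marginal values through a graph resolvent. Its error bound is informative when coupling is weak and the regions influenced by different activations barely overlap. We show that outside this regime PAI can earn an arbitrarily small share of the optimal gain.

Two lines of work suggest that **diminishing returns** could replace weak coupling. In influence maximization, locally submodular responses make total influence submodular, so a seed set chosen in advance can be optimized to within $1-1/e$ (Kempe et al., 2003; Mossel & Roch, 2010). For restless arms, however, a schedule fixed in advance can be arbitrarily worse than one that observes which arms have relapsed. In stochastic control, myopic policies earn one half of the adaptive optimum for a class of depletion problems (Chan & Farias, 2009). For networked RMABs, Zhang et al. (2025) obtain $1-1/e$ within a single Bellman update, starting from a value function assumed to be submodular. This does not bound the loss over a long horizon. We therefore ask:

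> *On an arbitrary network with diminishing returns, how much of the optimal adaptive gain can an efficient policy secure?*

Our contributions, for two-state arms and up to an inverse-polynomial additive error, are as follows.

- **A guarantee at any coupling strength.** The Layered Propagation Index (LPI) attains the ratio $1-(1+1/M)^{-M}-\varepsilon$ whenever transition probabilities are monotone and submodular in past states and activations (Theorem 1). This allows arbitrary delays, relapse and contagion.
- **The optimal ratio at every budget.** For factorized responses, a fractional version attains $1-1/e-\varepsilon$, even when $M=1$ (Theorem 2).
- **Matching hardness.** For every fixed $M$, exceeding $1-1/e$ by a constant is intractable, already for DDE-RMABs with factorized responses (Theorem 3).

LPI divides the budget into layers. Each layer controls its own simulated copy of the network and never sees the layers above it. A higher layer can therefore forecast everything the lower layers will do, because its own actions cannot change their behavior. Simulation is nested only as deeply as there are layers, however long the horizon is.

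## 2 DDE-RMABs with Diminishing Returns

**Exposure and transitions.** There are $N$ arms with observed states $s_j^t\in\{0,1\}$, where 1 is *good*, and $s^0$ is given. In each period $t=0,\dots,T-1$, the controller chooses $a^t\in\{0,1\}^N$ with $\sum_i a_i^t\le M$, where $M\le N$. Exposure starts at zero and follows
$$z^{t+1}=\alpha P^\top z^t+\beta\odot a^t,$$
where $P\ge0$, $\alpha\in[0,1)$, and $\beta\ge0$ does not depend on the states. Given the history, arms move independently, with
$$\Pr(s_j^{t+1}=1)=g_j\big(s_j^t,\ z_j^t+d_ja_j^t\big),\qquad d_j\ge0 .$$
The instance has *diminishing returns* if $g_j(0,\cdot)$ and $g_j(1,\cdot)$ are nondecreasing and concave, and $g_j(1,\cdot)-g_j(0,\cdot)$ is nonnegative and nonincreasing. One example is the probability $\min\{1,\,0.1+0.7s+0.1a+0.4z\}$, which is the clipped affine reading of the positive-externality parameters listed by Anonymous (2026).

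**Trajectories as sets.** We work in a larger model. An *event* is either a *site* $v=(j,t)$ with $1\le t\le T$, or an *activation* $e=[i,t]$ with $0\le t<T$. A trajectory $X$ is the set of good sites and performed activations. Given the history, the sites of time $t$ are good independently, with probabilities $p_v(X)$ that depend only on events of earlier times.

For a set function $f$, write $f(e\mid B)=f(B\cup\{e\})-f(B)$. We call $f$ *monotone submodular* if $f(e\mid B)$ is nonnegative and nonincreasing in $B$.

**Assumption 1 (Diminishing returns).** Every $p_v$ is monotone submodular.

A DDE-RMAB with diminishing returns satisfies this, since exposure is a nonnegative linear function of past activations. So does any nondecreasing concave response to a nonnegative combination of exposure and neighbors' states.

**Assumption 2 (Factorized response; used only for Theorem 2).** Every $p_v$ is given explicitly as a finite mixture
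$$1-p_v(X)=\sum_\ell\lambda_{v\ell}\Big(1-\sum_{e\in X}w_{v\ell e}\Big)_+\ \prod_{v'\in X}(1-q_{v\ell v'}). \tag{1}$$
Here $e$ ranges over earlier activations and $v'$ over earlier sites. All parameters lie in $[0,1]$, and $\sum_\ell\lambda_{v\ell}\le1$.

This is a special case of Assumption 1, and it permits independent-cascade contagion. A DDE-RMAB has this form when $1-g_j(1,\cdot)$ and $g_j(1,\cdot)-g_j(0,\cdot)$ are both nonnegative, nonincreasing, convex and piecewise linear. Indeed, such a function is a nonnegative combination of a constant and terms $(1-u/c)_+$, and weights above one can be truncated. This covers the case where exposure makes an arm good with a concave piecewise-linear probability, independently of its monotone natural dynamics.

**Objective.** Sites have rewards $r_v\ge0$ and activations have costs $c_e\ge0$. Put $r(X)=\sum_{v\in X}r_v$ and $R=\sum_v r_v$. The *gain* of a policy is
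$$G(\pi)=\mathbb E_\pi\, r(X)-\mathbb E_{\rm passive}\, r(X),$$
and $C(\pi)$ is its expected cost. Policies may be randomized and history-dependent. A ratio for the gain implies the same ratio for total reward.

Discounting is included by scaling $r_v$ and $c_e$ by $\gamma^t$. An infinite discounted horizon can be cut off once $\gamma^T\le\zeta$, which loses at most a $\zeta$ fraction of the total reward weight.

Running times count arithmetic operations, uniform random draws and evaluations of $p_v$.

## 3 Layered Propagation Index

### 3.1 From one system to nested shadows

Choose $K\le M$ and split the budget into nearly equal integers $m_1+\dots+m_K=M$. Layer $k$ controls $m_k$ slots in every period. LPI maintains *shadow* trajectories
$$X_0\subseteq X_1\subseteq\dots\subseteq X_K .$$
Shadow $X_k$ receives the activations of layers $1,\dots,k$. All shadows use the same independent uniform thresholds $U_v$, so $v\in X_k$ exactly when $U_v<p_v(X_k)$. Monotonicity gives the inclusions.

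The top shadow $X_K$ is the real system. Its thresholds are unobserved, but the controller can sample them. If $v$ is observed to be bad, it is bad in every shadow. If it is good, the controller draws $U_v$ uniformly from $[0,p_v(X_K))$. This produces the joint law just described.

Layer $k$ sees only the pasts of $X_0,\dots,X_k$ and its private randomness. In particular, it does not see the thresholds.

### 3.2 Residual value of an activation

Fix a complete, possible trajectory $X$. For $Z\supseteq X$ and a site $v\notin X$, let
$$\tilde p_v(Z)=\frac{p_v(Z)-p_v(X)}{1-p_v(X)} .$$
This is the probability that $v$ is good in the larger system, given that it is bad in $X$.

Let $B$ be a set of events of times at most $t$. Start from $Z=X\cup B$, and visit the sites $v\notin X$ of times $t+1,\dots,T$ in time order. Add each to $Z$ with probability $\tilde p_v(Z)$. The *residual value* $W_t^X(B)$ is the expectation of the final $r(Z)$.

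The index of an activation $e=[i,t]$ for layer $k$ is
$$\Psi_e=\mathbb E\big[\,W_t^{X_{k-1}}(e\mid B)\ \big|\ \text{past}\,\big], \tag{2}$$
where $B$ is the part of $X_k$ built so far. The expectation is over the future of the lower shadows, including their future activations.

For intuition, linearize (2) in a DDE-RMAB. Its exposure term becomes $\beta_i\sum_{\tau\ge0}[(\alpha P)^\tau\nu^{t+1+\tau}]_i$, where $\nu^u$ is the expected marginal value of exposure at time $u$. Freezing these values, apart from discounting, gives a resolvent score of the PAI form. In (2), they instead reflect exposure already in transit and activations still to come.

### 3.3 LPI policy and implementation

Given an accuracy $\zeta\in(0,1)$, set
$$\delta_k=\frac{m_k}{M},\qquad \kappa_k=\prod_{l=k}^K(1+\delta_l)^{-1},\qquad S=\big\lceil 2(MT/\zeta)^2\log(2N)\big\rceil .$$

**Algorithm 1: Layered Propagation Index**

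In each period $t$:

1. For $k=1,\dots,K$, and for each of the $m_k$ slots of layer $k$:
   - Simulate $S$ fresh continuations of $X_0,\dots,X_{k-1}$, running layers $1,\dots,k-1$ by this same algorithm.
   - On each continuation, run the residual process with and without each $e=[i,t]$, using common random numbers. Average the reward differences to obtain $\widehat\Psi_e$.
   - If the largest score $\kappa_k\widehat\Psi_e-c_e$ is positive, add a maximizer to $X_k,\dots,X_K$.
2. Perform the selected activations, observe the next states, and update the shadows.

The expectation in (2) refers to the lower layers as implemented, with their own sampling noise. Hence $\widehat\Psi_e$ is unbiased, and estimation errors do not compound through the recursion.

### 3.4 Fractional layers for small budgets

Under Assumption 2, any number $K$ of layers can share the budget.

**Live graph.** Generate a random graph $\omega$ as follows, independently for each site $v$. The site draws type $\ell$ with probability $\lambda_{v\ell}$, and is *spontaneous* with the remaining probability. Given type $\ell$, it receives an arc from each earlier site $v'$ independently with probability $q_{v\ell v'}$. Put $w_{ve}=w_{v\ell e}$, taken to be zero if $v$ is spontaneous or $e$ is not earlier than $v$.

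Using a further independent uniform variable, $v$ is *hit* with probability $\min\{1,\sum_{e\in X}w_{ve}\}$. Declare $v$ good if it is spontaneous, is hit, or has an arc from a good site. This reproduces (1).

Let $\mathrm{An}(v)$ consist of $v$ and its ancestors in $\omega$. Call $v$ *free* if $\mathrm{An}(v)$ contains a spontaneous site. The free sites are exactly those that are good without any activation. Define
$$h_{ve}=\mathbf 1\{v\text{ is not free}\}\Big(1-\prod_{v'\in\mathrm{An}(v)}(1-w_{v'e})\Big).$$

The controller generates $\omega$ online. After observing $v$, it samples the type and incoming arcs of $v$ from their conditional law given the history and that observation. Sampling one variable at a time by Bayes' rule takes polynomial time. The resulting joint law is the one obtained by drawing $\omega$ first.

**Fractional LPI.** Set $\delta_k=1/K$, and define $\kappa_k$ and $S$ as before. In each period, the layers act in order, and each has $M$ slots in which to *nominate* distinct activations. A slot uses the estimated-score rule of Algorithm 1 with the index
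$$\Psi_e=\mathbb E\Big[\sum_v r_vh_{ve}\prod_{e'\in\mathcal N}\Big(1-\frac{h_{ve'}}K\Big)\ \Big|\ \text{past}\Big]. \tag{3}$$
The multiset $\mathcal N$ contains the current layer's nominations so far, and all nominations of lower layers, past and future. Nominations thus depend only on the past of $\omega$ and on private samples.

Let $x_e$ be the number of nominations of $e$, divided by $K$. The current period's vector $x$ lies in $[0,1]^N$ and has sum at most $M$. We apply randomized pipage rounding (Ageev & Sviridenko, 2004; Călinescu et al., 2011). While two coordinates are fractional, transfer a mean-zero random amount between them so that one becomes integral. Round a last fractional coordinate without bias. The result selects at most $M$ arms.

## 4 Theoretical Analysis

**Approximation roadmap.** We show that the indices left unused by a layer bound the remaining gap to any competing policy. Each layer therefore closes a fixed share of that gap. All proofs are in Appendix B.

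**Standing assumptions.** Assumption 1 holds throughout. We write $\overline\Psi_e$ for the index of $e=[i,t]$ after the layer under discussion has finished period $t$.

**Lemma 1 (Residual submodularity).** *For every possible trajectory $X$ and every $t$, the function $W_t^X$ is monotone submodular.*

The lemma holds trajectory by trajectory. It is therefore unaffected by how the activations in $X$ were chosen.

**Proposition 1 (Layer certificate).** *For LPI, let $F_k=\mathbb E[r(X_k)-r(X_0)]$. Fix a layer $k$ and a policy $\pi$. A run of $\pi$, with activation sets $O_t$, can be coupled to $X_0,\dots,X_k$ so that*
$$F_k-F_{k-1}=\mathbb E\sum_{e\text{ chosen by layer }k}\Psi_e,\qquad G(\pi)\le F_k+\mathbb E\sum_t\sum_{e\in O_t}\overline\Psi_e . \tag{4}$$
*In the first sum, each index is evaluated at the moment of choice.*

**Theorem 1 (End-to-end LPI performance).** *Under Assumption 1, LPI with $K\le M$ layers respects the budget and runs in time $(2NT/\zeta)^{O(K)}$. For every feasible policy $\pi$,*
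$$G(\mathrm{LPI})-C(\mathrm{LPI})\ \ge\ (1-\kappa_1)\,G(\pi)-C(\pi)-\zeta R. \tag{5}$$
*For $K=\min\{M,\lceil1/\varepsilon\rceil\}$, we have $1-\kappa_1\ge1-(1+1/M)^{-M}-\varepsilon$.*

With $K=M$, the ratio is $1/2$ for $M=1$, $5/9$ for $M=2$, and about $0.614$ for $M=10$. It tends to $1-1/e\approx0.632$. It does not depend on the graph, the memory, the impulse size or the horizon.

**Proposition 2 (Fractional certificate).** *Under Assumption 2, let $\mathcal N_k$ be the multiset of all nominations of layers $1,\dots,k$. Put*
$$\phi_{kv}=r_v\prod_{e\in\mathcal N_k}(1-h_{ve}/K),\qquad F_k=\mathbb E\sum_v(r_v-\phi_{kv}).$$
*The gain of fractional LPI is at least $F_K$. Moreover, every policy $\pi$ can be coupled to it so that (4) holds, with the first sum divided by $K$.*

**Theorem 2 (Every budget).** *Under Assumption 2, for all $M,K\ge1$, fractional LPI respects the budget and satisfies (5) with $\kappa_1=(1+1/K)^{-K}$. Its running time is $(n/\zeta)^{O(K)}$, where $n$ is the size of the description (1). Taking $K=\lceil1/\varepsilon\rceil$ gives a ratio of at least $1-1/e-\varepsilon$.*

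**Theorem 3 (Matching hardness).** *Fix $M\ge1$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time policy has gain at least $(1-1/e+\varepsilon)\sup_\pi G(\pi)$ on all finite-horizon DDE-RMABs with factorized responses. This remains true when costs are zero, $\|P\|_\infty,\|P^\top\|_\infty\le1$, and an additive error $\varepsilon R/10$ is allowed.*

Up to the inverse-polynomial additive term, Theorems 2 and 3 identify the best efficient ratio for factorized responses as $1-1/e$. Under Assumption 1 alone, Theorems 1 and 3 place it between $1-(1+1/M)^{-M}$ and $1-1/e$. These differ by less than $1/(5M)$, since $e\le(1+1/M)^{M+1/2}$.

Two natural alternatives have no guarantee of this kind.

**Proposition 3 (Separable scores and fixed schedules).** *There are DDE-RMABs with factorized responses and zero costs on which PAI earns at most $2/M$ of the optimal gain. For every $M$ and $\eta>0$, there are also such instances on which every schedule chosen in advance earns at most $\eta$ times the optimal gain.*

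**Scope.** The results concern beneficial spillovers whose effects substitute for one another. They exclude harmful exposure, complementarities and state-dependent impulse sizes. For small $M$ and responses that are not factorized, a gap remains between Theorems 1 and 3. The clipped affine example of Section 2 is covered by Theorem 1, but not in general by Theorem 2.

## 5 Conclusion

For two-state arms, diminishing returns is enough to control a networked restless bandit to within a constant factor of the adaptive optimum, at any coupling strength. The best efficient factor is $1-1/e$ for factorized responses, and it tends to $1-1/e$ in general as the budget grows. In these regimes, closed-loop control with delays and relapse is as approximable as one-shot influence maximization.

## References

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 2004.

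Anonymous. Networked restless multi-armed bandits with delayed-diffused externality. Under review at ICLR 2027, 2026.

A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing with general correlations. Preprint, 2025.

C. W. Chan and V. F. Farias. Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. *Mathematics of Operations Research*, 2009.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 1978.

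D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. Preprint, 2018.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 2011.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

C. Herlihy and J. P. Dickerson. Networked restless bandits with positive externalities. *AAAI*, 2023.

Y. Hong, Q. Xie, Y. Chen, and W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*, 2023.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 2010.

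H.-C. Ou, C. Siebenbrunner, J. Killian, M. B. Brooks, D. Kempe, Y. Vorobeychik, and M. Tambe. Networked restless multi-armed bandits for mobile interventions. *AAMAS*, 2022.

B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. *NeurIPS*, 2019.

N. Raman, Z. R. Shi, and F. Fang. Global rewards in restless multi-armed bandits. *NeurIPS*, 2024.

G. Salha, N. Tziortziotis, and M. Vazirgiannis. Adaptive submodular influence maximization with myopic feedback. *ASONAM*, 2018.

M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. *NeurIPS*, 2009.

L. Sun, W. Huang, P. S. Yu, and W. Chen. Multi-round influence maximization. *KDD*, 2018.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

H. Zhang, Z. Sun, and K. Wang. Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274, 2025.

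## A Related Work

**Coupled and networked RMABs.** Earlier models include commuting populations (Ou et al., 2022), one-hop positive externalities (Herlihy & Dickerson, 2023), global rewards over independent arms (Raman et al., 2024), and cascades (Zhang et al., 2025). We know of no earlier polynomial-time policy that approaches $1-1/e$ of the adaptive long-horizon optimum for submodular transitions on arbitrary graphs.

**Adaptive submodular optimization.** The closest dynamic result is the factor $1/2$ of Chan & Farias (2009), whose static ancestor is Fisher et al. (1978). A single layer of LPI is an analogue of those myopic rules.

The $1-1/e$ results of Golovin & Krause (2011) and Asadpour & Nazerzadeh (2016) let the controller choose the order of its selections. Salha et al. (2018) consider a cascade without relapse. In our problem, each period's budget expires and arms change state on their own. Adaptive influence maximization with myopic feedback (Peng & Chen, 2019) or repeated campaigns (Sun et al., 2018) uses other observation models, and those papers obtain smaller constants.

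**Borrowed techniques.**

- Lemma 1 is the acyclic case of the theorem of Mossel & Roch (2010), applied to residual thresholds, which also appear in their proof. We include a direct argument.
- Building a solution in layers goes back to continuous greedy (Călinescu et al., 2011) and TabularGreedy (Streeter et al., 2009).
- The weights $\kappa_k$ follow the distorted greedy method (Harshaw et al., 2019; Feldman, 2021).
- Nested simulation with depth independent of the horizon is used for optimal stopping by Goldberg & Chen (2018), and for packing by Cetin et al. (2025).
- Hong et al. (2023) couple independent restless arms to simulated copies.

Our contribution is the nested-shadow construction, together with the two certificates that compare it and its fractional version with an arbitrary adaptive policy.

## B Detailed Proofs

### B.1 Proof of Lemma 1

We first integrate out one site. Let $f$ be monotone submodular on a ground set $E\cup\{v\}$. Let $q$ be monotone submodular on $E$, with values in $[0,1]$. Put
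$$f'(D)=(1-q(D))f(D)+q(D)f(D\cup\{v\}).$$
For $e\in E\setminus D$,
$$f'(e\mid D)=\Big[(1-q(D))\,f(e\mid D)+q(D)\,f(e\mid D\cup\{v\})\Big]+q(e\mid D)\,f(v\mid D\cup\{e\}).$$
The last term is a product of two nonnegative, nonincreasing functions of $D$. The bracket averages two nonnegative, nonincreasing functions, and as $D$ grows it puts more weight on the smaller one. Hence $f'$ is monotone submodular.

Now start from $f(D)=r(X\cup D)$. For each site $v\notin X$, the function $q(D)=\tilde p_v(X\cup D)$ is monotone submodular, takes values in $[0,1]$, and depends only on events earlier than $v$. Integrate out the sites $v\notin X$ of times $T,T-1,\dots,t+1$, one at a time. The result, restricted to events of times at most $t$, is $W_t^X$. ∎

### B.2 Proof of Proposition 1

Write $X=X_{k-1}$ and $W_t=W_t^X$.

**Step 1: coupling.** The lower shadows $\mathbf X=(X_0,\dots,X_{k-1})$ evolve without reference to layer $k$. Generate their complete trajectories first. Then draw independent uniform variables $V_v$, independent of $\mathbf X$, and set
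$$U_v=\begin{cases}p_v(X)V_v,&v\in X,\\ p_v(X)+(1-p_v(X))V_v,&v\notin X.\end{cases}$$
Use these thresholds to generate three trajectories:

- $X_k$, with the activations of $X$ and those chosen by layer $k$;
- $O$, in which $\pi$ acts on its own observed states;
- $Y$, with all activations of $X_k$ and $O$, disregarding the budget.

By monotonicity, $X\subseteq X_k\subseteq Y$ and $O\subseteq Y$.

The shadow $X_k$ has its correct joint law with $\mathbf X$. If $v\in X$, then $v\in X_k$. If $v\notin X$, it is bad in every lower shadow, so the lower layers know only that its threshold is at least $p_v(X)$. The threshold is then conditionally uniform on $[p_v(X),1)$, as above.

Let $\mathcal F_t$ be generated by the lower shadows through their period-$t$ activations, the $V_v$ of times at most $t$, and the private randomness of layer $k$ and of $\pi$. We use two facts.

1. Given $\mathcal F_t$, the indicators $\mathbf 1\{v\in X\}$ of time $t+1$ are independent with means $p_v(X)$. The corresponding $U_v$ are therefore independent and uniform. Hence $O$ is a correctly distributed run of $\pi$.
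2. The future of $\mathbf X$ has the same law given $\mathcal F_t$ as given its own past. Hence the index (2) equals $\mathbb E[W_t(e\mid B)\mid\mathcal F_t]$.

**Step 2: telescoping.** Let $Z$ be $X_k$ or $Y$. Write $Z^t$ for its events of times at most $t$, and $Z^{t-}$ for that set without the period-$t$ activations.

A site $v\notin X$ belongs to $Z$ exactly when $V_v<\tilde p_v(Z)$. The $V_v$ of time $t+1$ are independent of $(\mathbf X,\mathcal F_t)$. By the definition of $W_t$,
$$\mathbb E\big[W_{t+1}(Z^{(t+1)-})\mid\mathbf X,\mathcal F_t\big]=W_t(Z^t).$$
Also $W_0(Z^{0-})=r(X)$ and $W_T(Z^{T-})=r(Z)$. Summing over $t$ gives
$$\mathbb E[r(Z)-r(X)]=\mathbb E\sum_{t<T}\big[W_t(Z^t)-W_t(Z^{t-})\big]. \tag{6}$$

Activations already in $X$ do not change $W_t$. For $Z=X_k$, each summand is thus the sum of the successive marginals of layer $k$'s choices. Conditioning on $\mathcal F_t$ proves the identity in (4).

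**Step 3: comparison.** We have $X_k^{t-}\subseteq Y^{t-}$. Pass from $Y^{t-}$ to $Y^t$ by adding first the period-$t$ activations of $X_k$, and then $O_t$. Lemma 1 gives
$$W_t(Y^t)-W_t(Y^{t-})\le W_t(X_k^t)-W_t(X_k^{t-})+\sum_{e\in O_t}W_t(e\mid X_k^t).$$
Sum over $t$ and apply (6) to both $Y$ and $X_k$. Since $O_t$ is $\mathcal F_t$-measurable,
$$\mathbb E\,r(O)\le\mathbb E\,r(Y)\le\mathbb E\,r(X_k)+\mathbb E\sum_t\sum_{e\in O_t}\overline\Psi_e .$$
Subtracting the passive reward proves the inequality in (4). ∎

### B.3 Proof of Theorem 1

The budget is respected because $\sum_km_k=M$.

**Step 1: sampling error.** Condition on the past at the start of a slot. Each $\widehat\Psi_e$ averages $S$ independent variables in $[0,R]$ with mean $\Psi_e$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\max_e|\widehat\Psi_e-\Psi_e|\le R\sqrt{\frac{\log(2N)}{2S}}\le\frac{\zeta R}{2MT}.$$
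Call $\kappa_k\Psi_e-c_e$ the *true score* of $e$, and give an empty slot score zero. Since $\kappa_k\le1$, the chosen option falls short of the best true score by at most $\zeta R/(MT)$ in expectation.

**Step 2: progress of one layer.** By Lemma 1, $\Psi_e\ge\overline\Psi_e$ in every slot of a period. The best true score is nonnegative and $|O_t|\le M$. That score is therefore at least
$$\frac1M\sum_{e\in O_t}\big(\kappa_k\overline\Psi_e-c_e\big).$$
Let $C_k$ be the expected cost of layer $k$'s choices. Sum over its $m_kT$ slots and apply Proposition 1:
$$\kappa_k(F_k-F_{k-1})-C_k\ \ge\ \delta_k\Big[\kappa_k\big(G(\pi)-F_k\big)-C(\pi)-\zeta R\Big]. \tag{7}$$

**Step 3: summing the layers.** Put $\kappa_{K+1}=1$, so that $\kappa_{k+1}=(1+\delta_k)\kappa_k$. Then (7) becomes
$$\kappa_{k+1}F_k-\kappa_kF_{k-1}-C_k\ \ge\ (\kappa_{k+1}-\kappa_k)G(\pi)-\delta_k\big(C(\pi)+\zeta R\big).$$
Since $F_0=0$ and $\sum_k\delta_k=1$, summation yields
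$$F_K-\sum_kC_k\ \ge\ (1-\kappa_1)G(\pi)-C(\pi)-\zeta R. \tag{8}$$
The real system has gain $F_K$ and cost at most $\sum_kC_k$. This proves (5).

If $K=M$, then $\kappa_1=(1+1/M)^{-M}$. In general $\delta_k\le2/K$, so
$$-\log\kappa_1\ge1-\tfrac12\sum_k\delta_k^2\ge1-1/K .$$
Hence $\kappa_1\le e^{-1+1/K}\le1/e+1/K$. As $(1+1/M)^{-M}\ge1/e$, the stated ratio follows.

**Step 4: running time.** Let $\tau_k$ bound the cost of running layers $1,\dots,k$ from any history to the horizon. Layer $k$ fills at most $MT$ slots, each using $S$ continuations of the lower layers. Thus
$$\tau_k\le(1+MTS)\big(\tau_{k-1}+\mathrm{poly}(N,T)\big),\qquad\tau_0=\mathrm{poly}(N,T),$$
and $\tau_K=(2NT/\zeta)^{O(K)}$. ∎

### B.4 Proof of Proposition 2

We use the representation in which $\omega$, the private samples, the rounding coins and the hit variables are mutually independent.

**Step 1: increments.** List the nominations of layer $k$ in the order they are made. Adding $e$ to the current multiset $\mathcal N$ reduces $\sum_vr_v\prod_{e'\in\mathcal N}(1-h_{ve'}/K)$ by
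$$\frac1K\sum_vr_vh_{ve}\prod_{e'\in\mathcal N}(1-h_{ve'}/K).$$
The conditional expectation of this amount at the moment of choice is $\Psi_e/K$. This proves the identity for $F_k-F_{k-1}$.

**Step 2: the real gain.** Let $A$ be the set of performed activations. It is a function of $\omega$, the private samples and the rounding coins, so it is independent of the hit variables.

A site $v$ that is not free is good exactly when some site of $\mathrm{An}(v)$ is hit. Given $\omega$ and $A$, it is therefore bad with probability
$$\prod_{v'\in\mathrm{An}(v)}\Big(1-\sum_{e\in A}w_{v'e}\Big)_+\le\prod_{v'\in\mathrm{An}(v)}\prod_{e\in A}(1-w_{v'e})=\prod_{e\in A}(1-h_{ve}).$$

Now condition on $\omega$ and all nominations. These do not depend on the rounding coins. The function $x\mapsto\prod_e(1-x_eh_{ve})$ is affine in each coordinate and concave along every transfer between two coordinates. No rounding step increases its expectation. Hence
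$$\mathbb E\prod_{e\in A}(1-h_{ve})\le\prod_e(1-x_eh_{ve})\le\prod_{e\in\mathcal N_K}(1-h_{ve}/K),$$
where the last step is Bernoulli's inequality. Free sites contribute neither to the gain nor to $F_K$. The gain is thus at least $F_K$.

**Step 3: comparison.** Run $\pi$ on the same $\omega$, with its own independent hit variables, and call the trajectory $O$.

Realize its hits as follows. At a site $v'$, place intervals of lengths $w_{v'e}$ end to end on a circle of circumference one, with one interval for each earlier activation $e\in O$. Draw a uniform point, and say that $e$ *hits* $v'$ if its interval contains the point. The intervals cover length $\min\{1,\sum_{e\in O}w_{v'e}\}$, as required.

Fix $e=[i,t]$. Condition on $\omega$, on all nominations, and on the history of $O$ through its period-$t$ decision. Suppose that $e\in O_t$. Later decisions of $\pi$ may move the interval of $e$, but cannot change its length. So $e$ hits each later site $v'$ with conditional probability $w_{v'e}$, whatever happened before. If $v$ is not free, then $e$ hits $\mathrm{An}(v)$ with probability exactly $h_{ve}$.

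Let $J_v$ indicate that $v\in O$ and $v$ is not free. If $J_v=1$, some activation of $O$ hits $\mathrm{An}(v)$. The weights $\phi_{kv}\in[0,r_v]$ are fixed by the conditioning above. A union bound gives
$$G(\pi)=\mathbb E\sum_vr_vJ_v\le F_k+\mathbb E\sum_v\phi_{kv}J_v\le F_k+\mathbb E\sum_t\sum_{e\in O_t}\sum_v\phi_{kv}h_{ve}.$$

In the period-$t$ term, delete from $\phi_{kv}$ the factors of layer $k$'s nominations after period $t$. This can only increase the term. The set $O_t$ depends only on the past of $\omega$ and on independent randomness. Conditioning on the past therefore turns the enlarged inner sum into $\overline\Psi_e$. ∎

### B.5 Proof of Theorem 2

Fix a layer and a period. Assign the elements of $O_t$ to distinct slots as follows. An element nominated by this layer goes to the slot where it was nominated. The others go to arbitrary remaining slots, which is possible because $|O_t|\le M$.

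Each element was available in its assigned slot, where its index was at least $\overline\Psi_e$. In an unassigned slot, the empty option has score zero. Apart from the sampling losses bounded in Step 1 of B.3, the sum of the chosen true scores is therefore at least $\sum_{e\in O_t}(\kappa_k\overline\Psi_e-c_e)$.

Let $C_k$ be the expected cost of layer $k$'s nominations, divided by $K$. Sum over periods, divide by $K$, and apply Proposition 2. This gives (7) with $\delta_k=1/K$, and hence (8). The real gain is at least $F_K$. Rounding is unbiased, so the real cost is $\sum_kC_k$. This proves (5).

The bounds on $\kappa_1$ and on the running time follow as in B.3, with $\mathrm{poly}(n)$ in place of $\mathrm{poly}(N,T)$. ∎

### B.6 Proof of Theorem 3

We use the following theorem of Feige (1998). Fix $\eta>0$. Given a set system on $n_0$ elements and an integer $k$, it is NP-hard to distinguish between two cases:

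- **Yes:** some $k$ sets cover all elements.
- **No:** any $k$ sets cover at most $(1-1/e+\eta)n_0$ elements.

We may assume $\varepsilon<1/e$. Take $\eta=\varepsilon/5$. We may also assume $k\ge M/\eta$, since smaller $k$ can be handled by enumeration. Put $L=\lceil k/M\rceil$, so that $k\le LM\le(1+\eta)k$.

**Construction.** Create one arm for each element, and a directed path of $L$ arms for each set. Every arm of a path also points to each element of its set. All edges have weight $1/N$, so the row and column sums of $P$ are at most one.

Take $\alpha=1/2$ and $d=0$. Set $\beta=1$ at the first arm of each path, and $\beta=0$ elsewhere. Element arms have unit rewards and response
$$g(s,u)=\min\{1,\ u(2N)^L\}.$$
Other arms have no reward and $g=0$. These responses are factorized, and all numbers have polynomial length. Let $T=\lceil(L+1)/\eta\rceil$, so that $R=n_0T$.

Activating the first arm of a path in period $t$ gives its elements exposure $(2N)^{-h}$ at time $t+h+1$, for $h=1,\dots,L$, and none afterward. Hence an element is good at time $\tau$ exactly when it lies in a set activated during periods $\tau-L-2,\dots,\tau-3$. The passive reward is zero.

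**The gap.** In the Yes case, cycle through the cover with period $L$. All elements are good from time $L+2$ on, so the optimal gain is at least $(1-\eta)R$.

In the No case, any $LM$ sets cover at most $LM/k$ times as many elements as the best $k$ sets. Every run therefore earns at most
$$(1+\eta)(1-1/e+\eta)R\le(1-1/e+2\eta)R .$$

In the Yes case, the supposed policy has expected reward at least
$$\big[(1-1/e+5\eta)(1-\eta)-\eta/2\big]R\ge(1-1/e+3\eta)R .$$
Since rewards never exceed $R$, a simulated run exceeds the No bound with probability at least $\eta$. Repetition decides the problem with one-sided error, so NP = RP. ∎

### B.7 Proof of Proposition 3

**PAI.** This policy activates the top $M$ arms with positive score
$$\Delta_i+\kappa\gamma\beta_i\big[(I-\gamma\alpha P)^{-1}\nu\big]_i .$$
Here $\Delta_i$ is the local activation advantage with the injected impulse excluded, and $\nu_i$ is the exposure slope of arm $i$'s local value function.

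Take $M$ target arms. Give each target $M$ source arms of its own, which point to it with weight $1/M$. Let $\alpha=1/2$, $d=0$ and $T\ge3$. Sources have $\beta=1$, no reward and $g=0$. Targets have $\beta=0$, reward $r_j\in[1,2]$ before discounting, and $g(s,u)=\min\{1,2Mu\}$. A target is good at time $t+3$ exactly when one of its sources was activated at time $t$.

All $\Delta_i$ vanish, and $\nu_i=0$ at the sources. Targets therefore have score zero, and the sources of target $j$ share one score, proportional to $r_j$. Only finitely many local states and exposures occur. We can thus choose the $r_j$ so that sources of different targets never have equal positive scores.

PAI then serves at most one target in each period. The optimal policy serves all $M$. The ratio is at most $2/M$.

**Fixed schedules.** Take $T=2$, $\beta=0$ and $d=1$. All arms start good, and each has a unit reward at time 2 only. Let
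$$g(s,u)=1-b_s(1-u)_+,\qquad b_0=\tfrac12,\quad b_1=q\le\tfrac12 .$$
A passive arm is bad at time 2 with probability at most $2q$. A schedule chosen in advance touches at most $2M$ arms, so its gain is at most $4qM$.

An adaptive policy can activate up to $M$ arms that it observes to be bad at time 1, gaining $1/2$ from each. For large $N$, its gain is at least $M/4$. The ratio is then at most $16q$, and $q$ can be arbitrarily small. ∎

## C Limitations

The exponent of the running time grows with the number of layers. Our results determine what is achievable in polynomial time, but do not show that many layers are practical, and we report no experiments. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial.

The model must be known and the binary states observed. With activation costs, (5) discounts only the competitor's gain, so it is not a multiplicative bound on net value. Finally, it remains open whether $1-1/e$ can be approached under Assumption 1 alone at a fixed budget, in particular at $M=1$.
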